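# MONOTONE UNIVERSAL PORTFOLIOS WITH SWITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask whether an investor can compete with piecewise constant rebalanced portfolios without ever penalizing a stock for having done better. A sequential portfolio is *monotone* if raising a past price relative of a stock never lowers the fraction of wealth now placed in that stock. For two stocks, monotone portfolios attain logarithmic regret against constant rebalanced portfolios, and also against switching between single stocks. We show that they cannot do so against switching between rebalanced portfolios. With $k$ transitions in $n$ days, their minimax regret is of order $k\ln^2(2n/k)$ in the exponent, for all $1\le k<n$. An explicit algorithm attains this rate on every sequence of price relatives. In piecewise stationary binomial markets, the minimax expected regret is $(\frac12+o(1))k\ln^2(n/k)$. With three or more stocks, monotonicity forces linear regret even without transitions.

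***Index Terms***— Universal portfolios, switching, monotonicity, minimax regret, universal coding

## 1. INTRODUCTION

We study a market of $m$ stocks described by nonzero price relative vectors $\boldsymbol x[1],\dots,\boldsymbol x[n]\in R_+^m$. A sequential portfolio chooses a probability vector $\hat{\boldsymbol b}[t]$ from the first $t-1$ of them. Its regret in the exponent is

$$R_k[n]\triangleq\sup_{\boldsymbol x^n}\ \sup_{\boldsymbol b[1],\dots,\boldsymbol b[n]}\ \ln\frac{\prod_{t=1}^n\boldsymbol b^T[t]\boldsymbol x[t]}{\prod_{t=1}^n\hat{\boldsymbol b}^T[t]\boldsymbol x[t]},$$

where the competing portfolio $\boldsymbol b[t]$ changes at most $k$ times. Kozat and Singer [1] mix restarted copies of Cover's portfolio [2] over all transition paths. They obtain $R_k[n]=O(m(k+1)\ln n)$, the sum of a logarithmic cost for the portfolios and a logarithmic cost for the transition times.

We call $\hat{\boldsymbol b}$ **monotone** if $\hat b_j[t]$ is nondecreasing in $x_j[s]$ for every stock $j$ and all $s<t$. When the stocks are managed funds, this says that no manager can obtain a larger share of the portfolio by throwing returns away.

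For two stocks, both predecessors of [1] are monotone. Write $p$ for the weight of the first stock and $r_t(p)=px_1[t]+(1-p)x_2[t]$. Cover's portfolio is the mean of $p$ under a prior reweighted by $\prod_{s<t}r_s(p)$. Raising $x_1[s]$ multiplies this weight by a nondecreasing function of $p$, so the mean cannot fall. Y. Singer's fixed-rate algorithm for switching between single stocks [3] uses the update $p\leftarrow\alpha+(1-2\alpha)px_1[t]/r_t(p)$, which is monotone for $\alpha\le1/2$. It is therefore natural to ask whether the guarantee of [1] can be obtained monotonically.

We show that it cannot, and that each transition costs a squared logarithm. Informally, $\ell$ days cannot reveal a change much smaller than $\sqrt{\ln(n/\ell)/\ell}$ that occurs at an unknown time. A monotone portfolio can hold no more of a stock after a poor past than after a past only this much worse than the present. It therefore lags behind even an obvious change, at a cost of about $\ln(n/\ell)/\ell$ on the $\ell$th day. Most of our work goes into showing that the sum of these costs is attainable, up to a constant factor, on every individual sequence.

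Without monotonicity, logarithmic rates are well established. For binary piecewise stationary sources and fixed $k$, the optimal redundancy is asymptotic to $\frac{3k+1}{2}\ln n$ [4, 5]. Recent work treats more general changing portfolios [6] and the tracking of means [7]. The response of a one-period optimal portfolio to an improved asset is a classical subject [8]. In online learning, truthful reporting [9] and monotonicity in bids [10] have been studied against fixed competitors. We know of no earlier bounds for monotone portfolios against the class of [1].

Our proofs borrow several ideas. Stacking time scales so that each loses little to the next is due to Kapralov and Panigrahy [11]. Our statistics are Page's cumulative sums [12] with a ceiling, and we slice the log-return into threshold decisions as in Schervish [13]. The lower bound combines monotonicity with a change of measure familiar from detection delay bounds [14]. The estimator in Theorem 2 is a relative of the confidence interval methods of [15, 16].

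Section 2 states the bounds. Section 3 proves them and constructs the algorithms.

## 2. UPPER AND LOWER BOUNDS

Our main result concerns arbitrary price relatives, which may have zero components.

**Theorem 1:** *Let $m=2$. There are absolute constants $c,C>0$ such that, for all $1\le k<n$,*

$$c\,k\ln^2\frac{2n}{k}\ \le\ \inf_{\hat{\boldsymbol b}\ \mathrm{monotone}}R_k[n]\ \le\ C\,k\ln^2\frac{2n}{k}.\tag{1}$$

*The upper bound is attained with $O(\sqrt{n/k}\,\ln^2(2n/k))$ operations per day. There is also a single monotone portfolio, independent of $k$ and $n$, with $R_k[n]\le C(k+1)\ln^2(2n)$ for all $k\ge0$ and $n\ge1$.*

In particular, no algorithm with the guarantee of [1] is monotone.

The extra logarithm appears even with small price moves. Fix $0<\epsilon<1$. In the *binomial market*, $\boldsymbol x[t]$ equals $(1+\epsilon,1-\epsilon)$ if $y[t]=1$ and $(1-\epsilon,1+\epsilon)$ if $y[t]=0$. The weight $p$ corresponds to the forecast

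$$q=\tfrac{1-\epsilon}{2}+\epsilon p\ \in\ Q\triangleq\left[\tfrac{1-\epsilon}{2},\tfrac{1+\epsilon}{2}\right],$$

since its return is $2q$ or $2(1-q)$. Suppose the $y[t]$ are independent with means $a[t]\in Q$. The expected shortfall in log-wealth from the log-optimal portfolio is then the *redundancy* $\sum_tE\,D(a[t]\,\|\,q[t])$, where $D$ is the binary relative entropy.

**Theorem 2:** *Over sources whose mean $a[t]\in Q$ changes at most $k\ge1$ times, the minimax redundancy of monotone portfolios is*

$$\left(\tfrac12+o(1)\right)k\ln^2(n/k)\qquad\text{as }n/k\to\infty,$$

*uniformly in $k$. The lower bound holds for all forecasts $q[t]\in[0,1]$ that are nondecreasing in the past outcomes.*

Our last result concerns more stocks. In a *horse race*, every $\boldsymbol x[t]$ is a coordinate vector. A betting rule defined only on horse races is called monotone if changing a past winner to $j$ never lowers $\hat b_j[t]$.

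**Theorem 3:** *Fix $m\ge3$. In general markets, every monotone portfolio has $R_0[n]\ge c'n$ for a constant $c'>0$. In horse races, (1) holds with $C$ replaced by $(m-1)C$.*

## 3. PROOF AND IMPLEMENTATION

**Proof of Theorem 1:** Fix an integer $N\ge2$. We will construct a monotone portfolio whose regret to any constant portfolio is $O(\ln^2N)$ on every interval of at most $N$ days. It is assembled from copies of a rule for a simpler game.

*A rule for two actions.* On day $t$, the rule chooses $w[t]\in[0,1]$, observes $\xi[t]\in[-1,1]$, and earns $w[t]\xi[t]$. For an interval $I$, write

$$\xi(I)=\sum_{t\in I}\xi[t],\qquad V(I)=\sum_{t\in I}\xi[t]^2.$$

Let $J$ be the least integer with $8^{J-1}\ge\sqrt N$, and put

$$L=2\ln(3JN),\qquad\eta_j=(-8)^{-j},\qquad\lambda_j=L/|\eta_j|,\qquad j=1,\dots,J.$$

We call $j$ an *up gate* if $\eta_j>0$ and a *down gate* otherwise. For $U\in R^J$, define

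$$F_j=\min\{1,e^{\eta_jU_j}\},\qquad w_{J+1}=\tfrac12,\qquad w_j=(1-F_j)w_{j+1}+F_j\mathbf 1\{\eta_j>0\}.\tag{2}$$

The rule starts at $U[1]=0$ and plays $w[t]=w_1(U[t])$. After observing $\xi$ in state $U$, it forms

$$\tilde U_j=U_j+\phi_j(\xi),\qquad\phi_j(\xi)=\eta_j^{-1}\ln(1+\eta_j\xi).\tag{3}$$

The next state $U'$ is obtained by clipping each $\tilde U_j$ to $[-\lambda_j,\lambda_j]$.

Each $w_j$ is nondecreasing in every coordinate of $U$, and $U'$ is nondecreasing in $U$ and $\xi$. Hence **$w[t]$ is nondecreasing in every past input.**

We will use the following facts, in which $U+z$ means that $z$ is added to every coordinate.

- **(F1)** We have $|\phi_j(\xi)-\xi|\le|\eta_j|\xi^2$. If $\eta_i<\eta_j$, then $\phi_i\ge\phi_j$, by concavity of $\eta\mapsto\ln(1+\eta\xi)$.
- **(F2)** A change in $w_j$ is at most the sum of the absolute changes in the $F_i$, $i\ge j$.
- **(F3)** If $i>j$ and $|z|\le2\lambda_j$, then $|F_i(U'+z)-F_i(\tilde U+z)|\le e^{-L/2}=1/(3JN)$. Indeed, $|z|\le\lambda_i/2$, so when coordinate $i$ is clipped, either both values equal 1 or both are at most $e^{-L/2}$.
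- **(F4)** For each $\eta\in[N^{-1/2},1]$, there is a gate of each sign with $\eta/64\le|\eta_j|\le\eta$.

All our arguments apply equally when the signs of the $\eta_j$ are reversed. We may therefore use the symmetry $(\xi,U,w,\eta)\mapsto(-\xi,-U,1-w,-\eta)$.

**Lemma 1:** *For every interval $I$ of at most $N$ days, every gate $j$ and each $u\in\{0,1\}$,*

$$\sum_{t\in I}\big(w[t]-w_j(U[t])\big)\xi[t]\ge-\lambda_j/2,\tag{4}$$

$$\sum_{t\in I}(w[t]-u)\xi[t]\ge-130\sqrt{L\max\{L,V(I)\}}.\tag{5}$$

*Proof:* Let $j$ be an up gate. Put

$$f=w_j-w_{j+1}=(1-w_{j+1})F_j,\qquad\Psi(U)=\int_{-\infty}^0f(U+z)\,dz.$$

On clipped states, $0\le\Psi\le\lambda_j+1/\eta_j\le2\lambda_j$.

Let $d=\phi_j(\xi)$. By (F1), $\tilde U_i\ge U_i+d$ for $i>j$. Since $f$ is nonincreasing in these coordinates, $f(\tilde U+z)\le f(U+d+z)$. Moreover, $e^{-\eta_jz}f(U+z)$ is nonincreasing in $z$. For either sign of $d$, it follows that

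$$\Psi(\tilde U)-\Psi(U)\le\int_0^df(U+z)\,dz\le f(U)\frac{e^{\eta_jd}-1}{\eta_j}=f(U)\xi.$$

Next consider clipping. The range $z<-2\lambda_j$ contributes at most $e^{-L}/\eta_j$ to $\Psi(U')$. For $-2\lambda_j\le z\le0$, we have

$$f(U'+z)\le f(\tilde U+z)+Je^{-L/2}.$$

If coordinate $j$ is clipped from below, this holds because the left side is at most $e^{-L}$. Otherwise $U'_j\le\tilde U_j$, and it follows from (F2) and (F3). Thus $\Psi(U')\le\Psi(\tilde U)+\lambda_j/N$.

Summing over $I$ gives $\sum_I(w_j-w_{j+1})\xi\ge-3\lambda_j$. By symmetry, the same holds for down gates. Adding these bounds over the gates $i<j$ proves (4), since $3\sum_{i<j}\lambda_i\le3\lambda_j/7$.

For (5), symmetry lets us take $u=0$. Let $j$ be a down gate and put $\Phi(U)=\int_{-\infty}^0w_j(U+z)\,dz$. Since $w_j=0$ whenever $U_j\le0$, we have $0\le\Phi\le\lambda_j$ on clipped states.

Now $d=\phi_j(\xi)$ is the largest increment among the gates $i\ge j$. By (F2), $z\mapsto w_j(U+z)$ has Lipschitz constant at most $\frac87|\eta_j|$. Using (F1), we obtain

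$$\Phi(\tilde U)-\Phi(U)\le w_j(U)d+\tfrac47|\eta_j|d^2\le w_j(U)\xi+2|\eta_j|\xi^2.$$

If coordinate $j$ is clipped from below, then $\Phi(U')=0$. Otherwise, (F2) and (F3) on $-\lambda_j\le z\le0$ give $\Phi(U')\le\Phi(\tilde U)+\lambda_j/(3N)$. Summing over $I$ and adding (4) yields

$$\sum_Iw\xi\ge-2\lambda_j-2|\eta_j|V(I).$$

Choosing $j$ by (F4) with $\eta=\sqrt{L/\max\{L,V(I)\}}$ proves (5). ∎

A square-root bound does not by itself give polylogarithmic regret. We next show that the rule pays only for stretches on which the input fails to drift downward. Fix $v\ge L$ and let $\mu=\sqrt{Lv}$. Call an interval $B$ a *stall* if

$$v\le V(B)\le2v\qquad\text{and}\qquad\xi(B)>-\mu.$$

Let $\nu(I)$ be the largest number of disjoint stalls contained in $I$.

**Lemma 2:** *There is an absolute constant $C_1$ such that, for every interval $I$ of at most $N$ days,*

$$\sum_Iw\xi\ge-C_1\mu\,(\nu(I)+1).$$

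*Proof:* Remove a largest disjoint family of stalls. By (5), each costs at most $130\sqrt2\,\mu$. At most $\nu(I)+1$ intervals remain, and none contains a stall. It is therefore enough to treat $\nu(I)=0$.

Put $K=2^{24}$. If $N\le K^2v$, then (5) bounds the loss by $130K\mu$. Otherwise, (F4) supplies a down gate $j$ for which $\lambda=\lambda_j$ lies in $[K\mu,64K\mu]$. Every interval $B\subseteq I$ with $v\le V(B)\le2v$ then satisfies

$$\sum_B\phi_j(\xi)\le-\mu+2|\eta_j|v=-\mu+2\mu^2/\lambda\le-\mu/2.\tag{6}$$

Cut $I$ into pieces by starting a new piece on each day with $U_j[t]=-\lambda$. On every day of a piece $E$ other than its last, there is no clipping from below, so

$$U_j[t+1]\le U_j[t]+\phi_j(\xi[t]).\tag{7}$$

Since $\xi^2\le1\le v$, we can tile those days from the left by intervals with $v\le V\le2v$, leaving a remainder with $V<v$. By (6) and (7), there are at most $4\lambda/\mu$ tiles. Hence $V(E)\le10v\lambda/\mu$, and

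$$L\max\{L,V(E)\}\le10\mu\lambda\le10\lambda^2/K.$$

Consequently, the right side of (5) is at least $-\lambda/8$ on every subinterval of $E$, and $|\eta_j|V(E)\le\lambda/8$.

Call a piece other than the first *high* if it contains a day $t$ with $U_j[t]>0$. Such a piece starts at $U_j=-\lambda$. By (7) and (F1), its inputs before day $t$ sum to at least $7\lambda/8$. Apply (5) with $u=1$ before $t$, and with $u=0$ from $t$ on. This shows that a high piece earns at least $5\lambda/8$.

Suppose there are $h$ high pieces. The first piece loses at most $\lambda/8$. The days outside the first and the high pieces form at most $h+1$ intervals. On these, $w_j=0$, so each loses at most $\lambda/2$ by (4). The total earnings are at least

$$\tfrac58h\lambda-\tfrac18\lambda-\tfrac12(h+1)\lambda\ge-\lambda\ge-64K\mu.$$

Thus $C_1=130(K+2)$ suffices. ∎

*The portfolio.* Let $G=\lceil\sqrt N\rceil$, $H=G\lceil\ln N\rceil$ and $\theta(z)=1/(1+e^{-z})$. Write $\theta_i=\theta(i/G)$ and $\delta_i=\theta_{i+1}-\theta_i$. For each $-H\le i<H$, run a copy $w^{(i)}$ of the rule on the inputs

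$$\xi_i[t]=G\ln\frac{r_t(\theta_{i+1})}{r_t(\theta_i)},\tag{8}$$

and give the first stock the weight

$$p[t]=\theta_{-H}+\sum_{i=-H}^{H-1}\delta_i\,w^{(i)}[t].\tag{9}$$

The function $\ln r_t(\theta(z))=\ln(e^zx_1[t]+x_2[t])-\ln(e^z+1)$ has first derivative in $[-1,1]$ and second derivative in $[-\frac14,\frac14]$. In particular, $|\xi_i|\le1$. Each $\xi_i[t]$ is nondecreasing in $x_1[t]$ and nonincreasing in $x_2[t]$, so the portfolio (9) is monotone.

**Lemma 3:** *There is an absolute constant $C_2$ such that, for every interval $I$ of at most $N$ days and every $b\in[0,1]$,*

$$\sum_{t\in I}\ln\frac{r_t(b)}{r_t(p[t])}\le C_2\ln^2N.$$

*Proof:* Moving $b$ into $[\theta_{-H},\theta_H]$ lowers its log-wealth by at most $N\ln(1/\theta_H)\le1$. The best portfolio in that range is an endpoint or a stationary point. By the second derivative bound, rounding it to the grid costs at most $1/32$. We may thus assume that $b=\theta_{i_0}$ for some $i_0$.

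The piecewise linear interpolant of $\ln r_t$ on the grid lies below $\ln r_t$, and its slopes $g_i=\xi_i/(G\delta_i)$ are nonincreasing in $i$. For a given value of $\sum_i\delta_iw^{(i)}$, the sum $\sum_i\delta_iw^{(i)}g_i$ is largest when the cells are filled from the left. Therefore

$$\ln\frac{r_t(p[t])}{r_t(\theta_{i_0})}\ge\frac1G\sum_{i\ge i_0}w^{(i)}[t]\xi_i[t]+\frac1G\sum_{i<i_0}(w^{(i)}[t]-1)\xi_i[t].\tag{10}$$

Exchanging the stocks and reversing the gate signs exchanges the two sums. It suffices to bound $G^{-1}\sum_{i\ge i_0}\Gamma_i$ from below, where $\Gamma_i=\sum_Iw^{(i)}\xi_i$. We will pay for the stalls of each copy with the earnings of a copy closer to $i_0$.

For an absolute constant $M>125$, fixed below, and $i_0\le i<H$, set

$$\Delta_i=\min\Big\{\frac{i-i_0+1}{G},1\Big\},\qquad v_i=\frac{M^2L}{\Delta_i^2},\qquad\mu_i=\sqrt{Lv_i}=\frac{ML}{\Delta_i}.$$

Let $\nu_i$ be the stall count of copy $i$ on $I$, with $v=v_i$. For $i\le i_0+3$, we have $v_i>N$, so $\nu_i=0$.

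For $i\ge i_0+4$, define the *parent* of $i$ to be $l=i-s$, where $s=\min\{\lfloor(i-i_0)/2\rfloor,G\}$. Each index has at most two children, and

$$\mu_i\le\mu_l\le2\mu_i,\qquad(s-1)/G\ge\Delta_i/6.$$

We now compare the inputs of a copy and its parent on a single day. By the mean value theorem, $g_i=(x_1-x_2)/r(\bar\theta_i)$ for some $\bar\theta_i\in[\theta_i,\theta_{i+1}]$, and likewise for $l$. Hence

$$g_l=g_i+(\bar\theta_i-\bar\theta_l)g_lg_i.$$

Also, $g_l$ is $g_i$ times a factor in $[e^{-2},e^2]$, because $(s+1)/G\le2$. Since $|(\ln\theta')'|\le1$, each of $\delta_l,\dots,\delta_i$ is within a factor $e$ of $\delta_i$. In particular, $\bar\theta_i-\bar\theta_l\ge(s-1)\delta_i/e$.

Put $\rho=\delta_l/\delta_i\in[1/e,e]$, which does not depend on the day. Since $6e^3<125$, these estimates give

$$\xi_l\ge\rho\Big(\xi_i+\frac{\Delta_i}{125}\,\xi_i^2\Big),\qquad|\xi_l|\le e^3|\xi_i|.\tag{11}$$

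Let $B$ be a stall of copy $i$. By (11) and the identity $\Delta_iv_i=M\mu_i$,

$$\xi_l(B)\ge\frac{M/125-1}{2e}\,\mu_l,\qquad\sum_B\xi_l^2\le2e^6v_l.$$

Fix $M$ so that $(M/125-1)/(2e)-130\sqrt2\,e^3\ge3C_1$. By (5) with $u=1$, the parent then earns at least $3C_1\mu_l$ on $B$.

Apply this to $\nu_i$ disjoint stalls of copy $i$. The rest of $I$ consists of at most $\nu_i+1$ intervals, whose stall counts for copy $l$ sum to at most $\nu_l$. Using Lemma 2 on these intervals, we get

$$\Gamma_l\ge C_1\mu_l(2\nu_i-\nu_l-1).$$

Taking the child with the larger stall count and using $\mu_l\ge\mu_i$ yields

$$\Gamma_l\ge C_1\Big(\sum_{i\text{ child of }l}\mu_i\nu_i-\mu_l\nu_l-\mu_l\Big).$$

For an index without children, this inequality is Lemma 2. Every index with $\nu_i>0$ has a parent, so the stall terms cancel when we sum over $l$. We are left with

$$\frac1G\sum_{l\ge i_0}\Gamma_l\ge-\frac{C_1}{G}\sum_{l\ge i_0}\mu_l\ge-C_1ML\sum_{d=1}^{2H}\Big(\frac1d+\frac1G\Big).$$

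Both $L$ and the last sum are $O(\ln N)$. ∎

*Implementation.* Given $n$ and $k$, take $N=\lceil n/k\rceil$. On each day, evaluate (2) for every copy and invest according to (9). Then compute (8), update by (3), and clip. The work is $O(HJ)=O(\sqrt N\ln^2N)$ arithmetic operations, logarithms and exponentials per day. Cutting at the transitions and at the multiples of $N$ leaves at most $2k$ intervals, so Lemma 3 gives the upper bound in (1).

If $n$ and $k$ are unknown, restart the algorithm on consecutive epochs of lengths $N_r=2^{2^r}$, $r\ge0$, using $N=N_r$. The restart times are fixed, so monotonicity is preserved. Every epoch begun by day $n$ has $N_r\le(2n)^2$. The bounds $C_2\ln^2N_r$ form a geometric series, and each transition adds at most one interval. The regret is therefore $O((k+1)\ln^2(2n))$.

*Lower bound.* Worst-case regret is at least the redundancy. Theorem 2, proved below, thus gives the lower bound in (1) once $n/k$ exceeds an absolute constant.

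For smaller $n/k$, use a horse race. On each of the first $k+1$ days, let a stock with weight at most $1/2$ win. Thereafter, repeat the last winner. The best competitor has wealth 1 and the algorithm has wealth at most $2^{-(k+1)}$, which suffices. ∎

**Proof of Theorem 2:** Put $N=\lfloor n/k\rfloor$. Constants in this proof may depend on $\epsilon$.

*Lower bound.* We choose the source on $k$ successive blocks of $N$ days, with at most one change in each, and keep its last mean on any remaining days. Suppose the law of the earlier blocks has been fixed and ends with mean $a_0$. For the first block, take $a_0=1/2$. By symmetry, assume $a_0\le1/2$, and put $a_1=(1+\epsilon)/2$.

Number the days of the current block from 1. Let $P_{a,s}$ be the continuation with mean $a$ on days $1,\dots,s$ and mean $a_1$ afterwards, and let $P_a=P_{a,N}$. Each $P_a$ and each $P_{a_0,s}$ uses at most one change. We show that one of them has redundancy at least $(\frac12-o(1))\ln^2N$ on this block. We may assume that every $P_a$, $a\in Q$, has redundancy at most $\ln^2N$ there.

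Fix $0<\kappa<1/2$. For an integer $\ell\in[\ln^2N,N^{1-\kappa}]$, let $\Lambda=\ln(N/\ell)\ge\kappa\ln N$. Define $a=a_1-\Delta<a_1$ by

$$\ell D(a_1\|a)=(1-2\kappa)\Lambda.$$

Uniformly in $\ell$, we have $\Delta\to0$ and $\ell\Delta^2\asymp\Lambda$. In particular, $a\ge a_0$ for large $N$.

For $1\le s\le S=\lfloor N/2\rfloor$, let $A_s$ be the event $q[s+\ell+1]>a+\kappa\Delta$. By Pinsker's inequality, for large $N$,

$$\sum_{s=1}^SP_a(A_s)\le\frac{\ln^2N}{2\kappa^2\Delta^2}\le\ell\ln^2N.$$

The event $A_s$ depends only on the outcomes through day $s+\ell$. Under $P_{a,s}$, the log-likelihood ratio of $P_{a,s}$ to $P_a$ on those outcomes has mean $(1-2\kappa)\Lambda$ and variance $O(\Lambda)$. By Chebyshev's inequality, it exceeds $(1-\kappa)\Lambda$ with probability $o(1)$.

Monotonicity makes $A_s$ an increasing event, and $P_{a,s}$ stochastically dominates $P_{a_0,s}$. Hence

$$P_{a_0,s}(A_s)\le P_{a,s}(A_s)\le e^{(1-\kappa)\Lambda}P_a(A_s)+o(1).$$

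Averaging over $s$ gives

$$\frac1S\sum_{s=1}^SP_{a_0,s}(A_s)\le3N^{-\kappa^2}\ln^2N+o(1)=o(1).$$

Outside $A_s$, we have

$$D(a_1\|q[s+\ell+1])\ge D(a_1\|a+\kappa\Delta)=(1+o(1))(1-\kappa)^2(1-2\kappa)\frac{\ln(N/\ell)}{\ell}.$$

Summing over $\ell$, the average redundancy of the laws $P_{a_0,s}$ is at least

$$(1-o(1))(1-\kappa)^2(1-2\kappa)\frac{1-\kappa^2}{2}\ln^2N.$$

These estimates do not depend on the earlier blocks. Adding over the blocks and letting $\kappa\to0$ proves the lower bound.

*Upper bound.* Let $\mathcal L$ be the set of integers $\lceil(1+1/\ln N)^i\rceil\le N$, $i\ge0$, so that $|\mathcal L|=O(\ln^2N)$. Write $\hat a_\ell$ for the average of the last $\ell$ outcomes, and put

$$\Lambda_\ell=\ln(N/\ell)+2\ln\ln N,\qquad\mathcal C_\ell=\{q\in[0,1]:\ell D(\hat a_\ell\|q)\le\Lambda_\ell\}.$$

Set $q[1]=1/2$. On day $t\ge2$, start from $\hat a_{\min\{t-1,N\}}$. Project it successively onto the intervals $\mathcal C_\ell$ with $\ell\in\mathcal L$ and $\ell<t$, in decreasing order of $\ell$. Finally, project onto $Q$ to obtain $q[t]$. Both endpoints of $\mathcal C_\ell$ are nondecreasing in $\hat a_\ell$, so this forecast is monotone.

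Let $a=a[t]$, and let $\tau$ be the number of earlier days in the current segment. Define

$$\omega(\zeta)=\max\{D(a\|q):q\in Q,\ |q-a|\le\zeta\}.$$

Uniformly in $a$, we have $\omega(\zeta)=O(\zeta^2)$, and $\omega(\zeta)\le(1+o(1))\zeta^2/(2a(1-a))$ as $\zeta\to0$.

Projection onto $\mathcal C_\ell$ leaves an error no larger than the maximum of the previous error and $\mathrm{dist}(a,\mathcal C_\ell)$. Suppose $\zeta$ bounds the error at a stage after which only windows $\ell\le\tau$ are used. Then

$$D(a\|q[t])\le\omega(\zeta)+\sum_{\ell\in\mathcal L,\ \ell\le\tau}\omega(\mathrm{dist}(a,\mathcal C_\ell)).\tag{12}$$

For $\ell\le\tau$, the variable $X=\ell D(\hat a_\ell\|a)$ satisfies $P(X>u)\le2e^{-u}$ by Chernoff's bound. Pinsker's inequality then gives

$$E\,\mathrm{dist}(a,\mathcal C_\ell)^2\le\frac{E[X\mathbf 1\{X>\Lambda_\ell\}]}{2\ell}\le\frac{(\Lambda_\ell+1)e^{-\Lambda_\ell}}{\ell}=O\Big(\frac1{N\ln N}\Big).$$

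Over all $n$ days, the sums in (12) thus contribute $O(k\ln N)$.

If $\tau\ge\min\{t-1,N\}$, take $\zeta$ to be the error of the starting average. Then $E\omega(\zeta)=O(1/\min\{t-1,N\})$, for a total of $O(k+\ln N)$.

Every other day lies within $N$ days after a change. Those with $\tau<\ln^{3/2}N$ cost $O(1)$ each. For the rest, let $\ell$ be the largest member of $\mathcal L$ not exceeding $\tau$, and take $\zeta=\max_{q\in\mathcal C_\ell}|q-a|$. Uniformly, $\ell\sim\tau$, $\Lambda_\ell\to\infty$ and $\Lambda_\ell/\ell\to0$.

Outside an event of probability at most $2e^{-2\sqrt\ell}$, we have $|\hat a_\ell-a|\le\ell^{-1/4}$. In that case, Pinsker's inequality gives $\zeta=o(1)$, and a Taylor expansion of $D$ gives

$$\zeta\le|\hat a_\ell-a|+(1+o(1))\sqrt{2a(1-a)\Lambda_\ell/\ell}.$$

Since $E(\hat a_\ell-a)^2\le1/\ell$, it follows that $E\omega(\zeta)\le(1+o(1))\Lambda_\tau/\tau$. Summing over $\tau<N$ gives $(\frac12+o(1))\ln^2N$ per change. ∎

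**Proof of Theorem 3:** Consider the following two i.i.d. markets. Any stocks beyond the third have price relative zero.

| Probability | $21/30$ | $7/30$ | $1/30$ | $1/30$ |
|---|---|---|---|---|
| Market $P$ | $(2,0,1)$ | $(0,2,1)$ | $(0,0,1)$ | $(0,1,0)$ |
| Market $P'$ | $(2,0,1)$ | $(0,2,1)$ | $(0,0,1)$ | $(1,1,0)$ |

Their log-optimal portfolios are $(0.55,0.15,0.30)$ and $(0.5,0,0.5)$, respectively. Indeed, substitution gives $E[x_j/\boldsymbol b^T\boldsymbol x]=1$ for $j=1,2,3$ in both cases. The optima are unique because the price relative vectors span $R^3$.

By compactness and upper semicontinuity, there is a $c'>0$ with the following property. Every portfolio with $b_1\le0.525$ falls short of the optimal expected log-return by at least $2c'$ under $P$, and every portfolio with $b_1>0.525$ does so under $P'$.

The market $P'$ is obtained from $P$ by raising price relatives of stock 1 alone. Monotonicity therefore implies

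$$P(\hat b_1[t]\le0.525)+P'(\hat b_1[t]>0.525)\ge1$$

on every day. In one of the two markets, the expected regret is at least $c'n$.

For horse races, place the horses at the leaves of a binary tree. At each of its $m-1$ internal nodes, run the portfolio of Theorem 1. Give it the input $(1,0)$ if the winner lies in its left subtree, $(0,1)$ if the winner lies in its right subtree, and $(1,1)$ otherwise. Bet on each horse the product of the weights along its path.

The resulting wealth is the product of the node wealths. Every competitor factors in the same way, with at most $k$ transitions per node, so the regret is at most $m-1$ times the bound in (1). Changing a past winner to $j$ moves each input on the path to $j$ in favor of $j$, so the rule is monotone.

For the lower bound, let only horses 1 and 2 win. Then $q[t]=\hat b_1[t]$ is a monotone forecast, and $\hat b_2[t]\le1-q[t]$. Both lower bound arguments used for Theorem 1 apply. ∎

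## 4. CONCLUSION

We have determined what it costs to compete with piecewise constant rebalanced portfolios while never penalizing a stock for a better past. For two stocks, and for horse races with a fixed number of horses, the minimax regret is of order $k\ln^2(2n/k)$. For piecewise stationary binomial markets, the leading constant is $1/2$. For three or more stocks in general markets, no monotone portfolio is universal. We have not optimized the constant $C$ in Theorem 1, which is very large, and the sharp constant for individual sequences remains open.
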